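# Adaptive Estimation of the Mode of a Factorized Density under Pointwise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the mode of a density on $\mathbf R^d$, $d$ fixed, which is a product of functions of at most $k\ge2$ variables. The density has a quadratic peak and a Taylor expansion of order $s$ at the mode. No smoothness is assumed at other points. We prove that the minimax rate is $n^{-(s-1)/(2s+d_k)}$, where
$$d_k=1+\sum_{m=1}^{d-1}\Big\lceil \frac m{k-1}\Big\rceil^{-1}.$$
For pairwise interactions the effective dimension is thus one plus a harmonic number. For peaks of order $\beta$ without further smoothness the rate is $n^{-1/(2\beta+d_k)}$. Adaptation to an unknown $s$ in a bounded interval replaces $n$ by $n/\log n$, except at the upper endpoint, and this loss is unavoidable. We also determine the minimax exponent for every known pattern of interactions. For pairwise interactions along a graph with at least one edge, the effective dimension is 2 if and only if the graph is a forest.

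**Mathematics Subject Classifications:** 62G05, 62G20, 62H22

**Key Words:** Cluster expansion, Curse of dimensionality, Markov random field, Minimax risk, Taylor class.

## 1 Introduction

Nonparametric estimation of the mode goes back to Parzen (1962). For densities on $\mathbf R^d$ with smoothness $s$ the optimal rate is $n^{-(s-1)/(2s+d)}$; see Hasminskii (1979) and Tsybakov (1990). Klemelä (2005) studied adaptation to $s$ and required smoothness of order $s$ at one point only, the mode itself. Conditions placed only at the mode are also used by Dasgupta and Kpotufe (2014) and by Arias-Castro, Qiao and Zheng (2022). The latter obtain the rate $n^{-1/(2\beta+d)}$ when the density falls off like the power $\beta$ of the distance to the mode. All these rates deteriorate quickly as $d$ grows.

A standard remedy is to assume that the density is a product of functions of at most $k$ variables, as in a Markov random field. For globally smooth densities and integrated losses, $k$ then replaces $d$; see Stone (1994), Vandermeulen, Tai and Aragam (2024), and Kwon, Kim, Ohn and Chae (2025). For independent blocks of variables, Lepski (2013) and Rebelles (2015) treat uniform and pointwise losses. These results use smoothness at every point. We ask what a factorization is worth for locating the mode when regularity is available only at the mode.

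For $2\le k<d$ the effective dimension turns out to be neither $k$ nor $d$. For pairwise interactions it is
$$d_2=1+\Big(1+\frac12+\frac13+\dots+\frac1{d-1}\Big).$$
This equals $5/2$ for $d=3$, about $3.8$ for $d=10$, and about $6.2$ for $d=100$. So the dimension in the exponent drops to about its logarithm, even when every pair of variables interacts and the factors are merely measurable. The rate is nevertheless slower, by a power of $n$, than under Hölder smoothness in a neighborhood of the mode. Without a factorization, these two kinds of smoothness give the same rate.

Our first two theorems give the minimax and the adaptive rate, up to constants, for each order $k$. The third gives the minimax exponent for an arbitrary pattern of interactions. The fourth is a deviation bound for an explicit estimator, which combines the logarithms of several kernel estimates with bandwidths of different orders.

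Several tools are borrowed. The signed combination is of the kind used in the superposition approximation of Kirkwood (1935) and in the formulas of Smolyak (1963). We analyze its bias by a finite cluster expansion; see Ruelle (1969). Weighting observations by a preliminary fit follows Hjort and Glad (1995), refinement through dyadic scales is used by Arias-Castro et al. (2022), and the adaptive choice is that of Lepski (1990). The lower bound hides information in rapid oscillations, as do Ritov and Bickel (1990) and Shah and Peters (2020). What is new is the effective dimension, and the duality which makes the estimator and the lower bound meet at it.

Let $V=\{1,\dots,d\}$, $d\ge2$, and $x_S=(x_v)_{v\in S}$ for $S\subset V$. We write $\|x\|$ for the maximum norm, $B(x,r)$ for its closed balls, and $e_i$ for the unit vectors. For a vector $t$ with nonnegative entries, $|t|$ is their sum. For a finite set, $|S|$ is its cardinality. The unit mass at $t$ is $\delta_t$.

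Section 2 states the results, Section 3 treats examples, and Section 4 contains the proofs.

## 2 Results

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbf R^d$. A *model* $\mathcal M$ is a family of nonempty subsets of $V$ which contains all singletons and all nonempty subsets of its members. The density *factorizes over* $\mathcal M$ if
$$f(x)=\prod_{I\in\mathcal M}g_I(x_I),\qquad x\in\mathbf R^d,$$
for measurable functions $g_I\ge0$. The model of all nonempty sets of size at most $k$ is denoted by $\mathcal M_k$.

We treat two kinds of peaks together:

- (S) smooth peaks, where $\beta=2$ and $s>2$;
- (P) power peaks, where $s=\beta>0$.

Put $\gamma=s-\beta+1$. Thus $\gamma=s-1$ in case (S) and $\gamma=1$ in case (P). Let $\mathcal F_s(\mathcal M)$ be the class of densities which factorize over $\mathcal M$ and satisfy the following assumption.

**Assumption 1** *With $\ell=\log f$, there are a point $x_f\in B(0,L)$ and a polynomial $T_f$ such that*

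1. *$\ell(x)\le \ell(x_f)-c_*\min\{\|x-x_f\|,r\}^\beta$ for all $x$,*
2. *$|\ell(x)-T_f(x)|\le L\|x-x_f\|^s$ for $x\in B(x_f,r)$,*
3. *$T_f$ has degree less than $s$ in case (S) and is constant in case (P), and its Taylor coefficients at $x_f$ are at most $L$ in absolute value.*

The constants $0<r\le1$, $0<c_*\le2^{-\beta-1}$ and $L\ge L_0(d,\beta)$ are fixed and known, with $L_0$ sufficiently large.

Item 2 is the Taylor condition of Klemelä (2005), written for $\log f$. Item 1 takes the place of his global conditions on the second derivatives. We do not impose those conditions, and our lower bounds use this freedom. Case (P) is the peak condition of Arias-Castro et al. (2022), in logarithmic form.

For a fixed $p\ge1$ put
$$\mathcal R_n(\hat x,\mathcal F)=\sup_{f\in\mathcal F}\big(E_f\|\hat x-x_f\|^p\big)^{1/p},\qquad \mathcal R_n^*(\mathcal F)=\inf_{\hat x}\mathcal R_n(\hat x,\mathcal F).$$
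For $2\le k\le d$ let
$$\theta_1=1,\qquad \theta_m=\Big\lceil\frac{m-1}{k-1}\Big\rceil^{-1}\quad(2\le m\le d),\qquad d_k=\sum_{m=1}^d\theta_m. \tag{1}$$

**Theorem 1** *Let $2\le k\le d$. In cases (S) and (P) there are constants $c,C>0$ such that, for all large $n$,*
$$c\,n^{-\gamma/(2s+d_k)}\le\mathcal R_n^*(\mathcal F_s(\mathcal M_k))\le C\,n^{-\gamma/(2s+d_k)}.$$

**Remark 1.** The harmonic sum has the following origin. To move the mode, add to $\log f$ a function of $x_1$ with width $h$ and height $h^s$. A factor in $(x_1,x_2)$ can cancel it where $|x_2|>h$. Next take two factors, in $(x_1,x_3)$ and in $(x_2,x_3)$, which differ from 1 by about $h^{s/2}$ and oscillate rapidly in $x_3$ with the same signs. Neither oscillation can be detected, but their product acts as a three-variable interaction of size $h^s$. Assumption 1 allows such factors where $|x_3|>h^{1/2}$, so the perturbation can be cancelled there too. Continuing in this way leaves it visible only in a box with sides $h,h,h^{1/2},\dots,h^{1/(d-1)}$, whose volume is $h^{d_2}$.

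**Theorem 2** *Let $\beta=2$, $2\le k\le d$, $2<s^*<\infty$, and*
$$\psi_s=\begin{cases}(\log n/n)^{(s-1)/(2s+d_k)},&2\le s<s^*,\\ n^{-(s-1)/(2s+d_k)},&s=s^*.\end{cases}$$

1. *There is an estimator $x_n^*$, not depending on $s$, such that*
$$\limsup_{n\to\infty}\sup_{2\le s\le s^*}\psi_s^{-1}\mathcal R_n(x_n^*,\mathcal F_s(\mathcal M_k))<\infty.$$
2. *Let $2\le s<s'\le s^*$. If $\mathcal R_n(\hat x_n,\mathcal F_{s'}(\mathcal M_k))=O(n^{-\varrho})$ for some $\varrho>(s-1)/(2s+d_k)$, then*
$$\liminf_{n\to\infty}\psi_s^{-1}\mathcal R_n(\hat x_n,\mathcal F_s(\mathcal M_k))>0.$$

For $k=d$ we have $d_k=d$, and these are the rates of Klemelä (2005) on a bounded range of $s$.

We turn to general models. For $\Gamma\subset\mathcal M$ let $V(\Gamma)$ be the union of its members. A nonempty $\Gamma$ is a *cluster* if it cannot be split into two nonempty families with disjoint unions. The *weight* of a cluster at $\tau\in[0,1]^{V(\Gamma)}$ is
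$$w_\Gamma(\tau)=\sum_{I\in\Gamma}\min_{v\in I}\tau_v.$$

**Definition 1** *A SCHEME for the coordinate $i$ is a finitely supported signed measure $K$ on $[0,1]^V$, of total mass 1, with the following property. For each cluster $\Gamma$ with $i\in V(\Gamma)$, the marginal of $K$ on the coordinates $V(\Gamma)$ is supported by $\{w_\Gamma\ge1\}$.*

*The COST of $K$ is $\max\{|t|:K(t)\ne0\}$. The EFFECTIVE DIMENSION of $\mathcal M$ is*
$$d(\mathcal M)=\max_{i\in V}\ \inf\{\text{cost of }K: K\text{ is a scheme for }i\}.$$

A point $t$ stands for the bandwidths $h^{t_1},\dots,h^{t_d}$. The ordinary kernel estimator corresponds to $\delta_{(1,\dots,1)}$, which is always a scheme and has cost $d$.

**Theorem 3** *For every model $\mathcal M$, in cases (S) and (P),*
$$\mathcal R_n^*(\mathcal F_s(\mathcal M))=n^{-\gamma/(2s+d(\mathcal M))+o(1)}.$$

By Theorem 1, it follows that $d(\mathcal M_k)=d_k$.

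We now construct the estimator. Fix schemes $K_1,\dots,K_d$, one for each coordinate, of cost at most $D$. The construction uses small positive constants $\epsilon,\lambda,H_0,\rho$ and a large constant $C_1$, all chosen in Section 4. It passes through the scales $H_j=2^{-j}H_0$.

In case (S), let $\mathcal A$ be the set of multi-indices $\alpha$ with $1\le|\alpha|<s$ whose support belongs to $\mathcal M$. In case (P), let $\mathcal A=\emptyset$. A *state at scale $H$* is a pair $(z,Q)$ with
$$z\in\epsilon H\mathbf Z^d,\qquad Q(x)=\sum_{\alpha\in\mathcal A}q_\alpha(x-z)^\alpha,\qquad q_\alpha\in H^{s-|\alpha|}\mathbf Z .$$

*Estimation step.* Given a state at scale $H$, let $Y=\epsilon H\mathbf Z^d\cap B(z,2H)$. For $y\in Y$ let $B_t(y)=\prod_v[y_v-\lambda H^{t_v},y_v+\lambda H^{t_v}]$ and
$$\hat F_t(y)=\log\Big(\frac1{n\operatorname{vol}B_t(y)}\sum_{l=1}^n\mathbf 1\{X_l\in B_t(y)\}\,e^{-Q(X_l)}\Big),$$
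with the value 0 if the box contains no observations. Write $y^{(i)}=(y_1,\dots,y_i,z_{i+1},\dots,z_d)$ and put
$$\hat\ell(y)=Q(y)+\sum_{i=1}^d\sum_tK_i(t)\big[\hat F_t(y^{(i)})-\hat F_t(y^{(i-1)})\big]. \tag{2}$$

*Update step.* Let $z'$ maximize $\hat\ell$ over $Y$. Interpolate $\hat\ell$ at the nodes $z'+\epsilon H\{0,\dots,\lceil s\rceil\}^d$ by a polynomial in $x-z'$ of degree at most $\lceil s\rceil$ in each variable. Keep the terms with $\alpha\in\mathcal A$, and round their coefficients down to $(H/2)^{s-|\alpha|}\mathbf Z$. Call the result $Q'$. If a node lies outside $Y$, take $Q'=0$. Then $(z',Q')$ is a state at scale $H/2$.

To start, take $H=H_0$, $Y=\epsilon H_0\mathbf Z^d\cap B(0,L+1)$ and
$$\hat\ell(y)=\log\max\Big\{\rho,\ \frac{|\{l:X_l\in B(y,\rho)\}|}{n(2\rho)^d}\Big\}, \tag{3}$$
and apply the update step. Alternating the two steps then gives states $(z_j,Q_j)$ at the scales $H_j$, $j\ge1$.

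Let $\tilde x_j$ maximize $Q_j$ over $B(z_j,H_j)$. All ties are broken lexicographically. Put $\hat x_1=\tilde x_1$. Put $\hat x_{j+1}=\tilde x_{j+1}$ if $\|\tilde x_{j+1}-\hat x_j\|\le2C_1H_j^\gamma$, and $\hat x_{j+1}=\hat x_j$ otherwise. The estimator is $\hat x=\hat x_J$, where $J\ge1$ is the first index with $H_J\le n^{-1/(2s+D)}$.

**Theorem 4** *The constants can be chosen so that, for some $C$ and all $n\ge1$, $u\ge1$ and $f\in\mathcal F_s(\mathcal M)$, we have $\|\hat x-x_f\|\le C$ and*
$$P_f\big(\|\hat x-x_f\|>C(u/n)^{\gamma/(2s+D)}\big)\le Ce^{-u}.$$
*For $\beta=2$ the same constants serve all $s\in[2,s^*]$.*

## 3 Examples

**Three variables.** For $d=3$ and $k=2$, the following scheme has cost $5/2$ and serves every coordinate:
$$K=\delta_{(1,1,\frac12)}+\delta_{(1,\frac12,1)}+\delta_{(\frac12,1,1)}-\delta_{(1,\frac12,\frac12)}-\delta_{(\frac12,1,\frac12)}-\delta_{(\frac12,\frac12,1)}+\delta_{(\frac12,\frac12,\frac12)}.$$
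This is Kirkwood's approximation $f_{12}f_{13}f_{23}/(f_1f_2f_3)$ in terms of marginal densities. The marginals are estimated with bandwidth of order $H$, using only the observations in a window of width of order $\sqrt H$.

**Graphs.** For a graph $G$ on $V$, let $\mathcal M_G$ consist of its vertices and edges.

**Proposition 5** *Let $G$ have maximal degree $\Delta\ge1$.*

1. *We have $2\le d(\mathcal M_G)\le\min\{1+\Delta,d_2\}$.*
2. *If $G$ is a forest, then $d(\mathcal M_G)=2$.*
3. *If $G$ contains a cycle of length $m$, then $d(\mathcal M_G)\ge3-1/(m-1)$. Equality holds if $G$ is that cycle.*

Thus a Markov chain has effective dimension 2, and closing it into a ring raises the dimension to at least $5/2$.

**Smoothness in a neighborhood.** The next bound is the one suggested by Stone (1994). We include it for comparison with Theorem 1, since $k<d_k$ for $2\le k<d$.

**Proposition 6** *In case (S), let $\mathcal H$ consist of those $f\in\mathcal F_s(\mathcal M_k)$ for which $\log f$ has Hölder norm of order $s$ at most $L$ on $B(x_f,r)$. Then $\mathcal R^*_n(\mathcal H)=O((\log n/n)^{(s-1)/(2s+k)})$.*

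**Unknown structure and smoothness.** Under global smoothness one can adapt to independence and to smoothness together, at a logarithmic price (Lepski 2013, Rebelles 2015). In our setting the price is a power of $n$.

**Proposition 7** *Let $\beta=2$ and $2\le s<s'$. For some $c>0$ and all large $n$,*
$$\mathcal R_n^*\big(\mathcal F_s(\mathcal M_1)\cup\mathcal F_{s'}(\mathcal M_d)\big)\ge c\,n^{-(s-1)/(2s+1+(d-1)s/s')}.$$
*This exponent is strictly smaller than the minimax exponents $(s-1)/(2s+1)$ and $(s'-1)/(2s'+d)$ of the two classes.*

## 4 Proofs of the results

The letters $c,C,C',\dots$ denote positive constants which do not depend on $n$, $f$ or the scale, and which may change from line to line. In Sections 4.1 and 4.2, for $\beta=2$, they are uniform in $s\in[2,s^*]$.

### 4.1 Preliminary Lemmas

Fix $f\in\mathcal F_s(\mathcal M)$. Assumption 1 gives $T_f(x_f)=\ell(x_f)$ and $\nabla T_f(x_f)=0$, and shows that $|\ell|\le C$ on $B(x_f,r)$. We first distribute the Taylor remainder among the interactions.

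**Lemma 8** *On $B(x_f,r)$ we have $\ell-T_f=\sum_{I\in\mathcal M}R_I^0(x_I)$, where $|R^0_I(x_I)|\le2^dL\|(x-x_f)_I\|^s$. For each $z$ there are coefficients $p_\alpha(z)$ with*
$$T_f(x)=T_f(z)+\sum_{\alpha\in\mathcal A}p_\alpha(z)(x-z)^\alpha .$$

*Proof.* Take $x_f=0$. For a function $u$ on $B(0,r)$ put
$$u^S(x_S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}u(x_{S'},0),$$
so that $u=\sum_{S\subset V}u^S$. By Assumption 1.2, $(\ell-T_f)^\emptyset=0$ and $|(\ell-T_f)^S|\le2^dL\|x_S\|^s$.

All factors $g_I$ are positive on $B(0,r)$. If $S\ne\emptyset$ is not in $\mathcal M$, each $\log g_I$ is free of some coordinate in $S$. Hence $\ell^S=0$. The polynomial $T_f^S$ is then $O(\|x_S\|^s)$ and has degree less than $s$, so it vanishes. Thus every nonconstant monomial of $T_f$ has its support in $\mathcal M$. This property survives a change of center, because $\mathcal M$ contains the nonempty subsets of its members. Take $R_I^0=(\ell-T_f)^I$. □

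The next lemma is the cluster expansion.

**Lemma 9** *Let $U_1,\dots,U_d$ be independent, and let $R_I=R_I(U_I)$, $I\in\mathcal M$, be bounded. Then*
$$\log E\exp\sum_{I\in\mathcal M}R_I=\sum_{\text{clusters }\Gamma}\Phi_\Gamma,$$
*where $\Phi_\Gamma$ depends only on the functions $R_I$, $I\in\Gamma$, and on the laws of $U_v$, $v\in V(\Gamma)$. Moreover,*
$$|\Phi_\Gamma|\le C\prod_{I\in\Gamma}\|R_I\|_\infty,\qquad |\Phi_{\{I\}}-ER_I|\le\|R_I\|_\infty^2,$$
*where $C$ depends only on $d$.*

*Proof.* For $a\in[0,1]^{\mathcal M}$ let $\Phi(a)=\log E\exp\sum_Ia_IR_I$. For $\Gamma\subset\mathcal M$ put
$$\Phi_\Gamma=\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\Phi(\mathbf 1_{\Gamma'}).$$
These numbers add up to $\Phi(\mathbf 1_{\mathcal M})$, and $\Phi_\emptyset=0$. If $\Gamma$ splits into nonempty families $\Gamma_1,\Gamma_2$ with disjoint unions, independence gives $\Phi(\mathbf 1_{\Gamma'})=\Phi(\mathbf 1_{\Gamma'\cap\Gamma_1})+\Phi(\mathbf 1_{\Gamma'\cap\Gamma_2})$. Hence $\Phi_\Gamma=0$ in that case.

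In general, $\Phi_\Gamma$ is the integral over $[0,1]^\Gamma\times\{0\}$ of the mixed derivative of $\Phi$ in the variables $a_I$, $I\in\Gamma$. This derivative is the joint cumulant of the $R_I$, $I\in\Gamma$, under a tilted probability measure. A joint cumulant is a fixed linear combination of products of moments, and each $R_I$ occurs once in each product. This gives the first bound. The second follows from Taylor's formula, since $\partial^2\Phi/\partial a_I^2$ is a variance of $R_I$. □

Write $\eta=\epsilon H$. A state at scale $H$ is *good* if
$$\|z-x_f\|\le H,\qquad |q_\alpha-p_\alpha(z)|\le AH^{s-|\alpha|}\quad(\alpha\in\mathcal A), \tag{4}$$
where $A$ is the constant of the next lemma. A function $\hat\ell$ on a finite set $Y\subset\eta\mathbf Z^d$ is *accurate at scale $H$* if $Y\supset\eta\mathbf Z^d\cap B(x_f,H)$ and, for some $a\in\mathbf R$ and all $y\in Y$,
$$\hat\ell(y)-a\le\ell(x_f)-c_*\min\{(\|y-x_f\|-\eta)_+,r\}^\beta+\eta^\beta, \tag{5}$$
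$$|\hat\ell(y)-a-T_f(y)|\le L(\|y-x_f\|+\eta)^s+\eta^s\qquad\text{if }\|y-x_f\|\le H. \tag{6}$$

**Lemma 10** *There are constants $A$ and $\epsilon\le1/2$ such that, for $H\le r$, the update step turns a function accurate at scale $H$ into a good state at scale $H/2$.*

*Proof.* The constants in this proof do not depend on $\epsilon$. Take $y_0\in Y$ within distance $\eta$ of $x_f$. By (6) and Assumption 1.3,
$$\hat\ell(z')-a\ge\hat\ell(y_0)-a\ge\ell(x_f)-C\eta^\beta.$$
Then (5) gives $\min\{(\|z'-x_f\|-\eta)_+,r\}\le C'\eta$. Choose $\epsilon$ with $(C'+1+\lceil s\rceil)\epsilon\le1/2$. Since $C'\eta<r$, we get $\|z'-x_f\|\le(C'+1)\eta$. So $z'$ and all the nodes lie in $B(x_f,H/2)$.

By (6), $|\hat\ell-a-T_f|\le C\eta^s$ at the nodes. Interpolation reproduces $a+T_f$. After rescaling the nodes by $\eta$, we see that the coefficient with index $\alpha\in\mathcal A$ is within $C''\eta^{s-|\alpha|}$ of $p_\alpha(z')$. Since $\eta\le H/2$, the choice $A=C''+1$ also covers the rounding. □

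From now on $A$ and $\epsilon$ are fixed. For a good state the coefficients of $Q$ are bounded, and
$$\|\nabla(T_f-Q)\|\le CH^{s-1}\quad\text{on }B(z,3H). \tag{7}$$

The following lemma is the main step of the upper bound.

**Lemma 11** *The constants $\lambda,H_0,\rho$ can be chosen so that the following statements hold.*

1. *For each fixed good state at a scale $H\le H_0$, the function (2) is accurate with probability at least $1-C\exp(-cnH^{2s+D})$.*
2. *The function (3) is accurate at scale $H_0$ with probability at least $1-Ce^{-cn}$.*

*Proof.* Let $\lambda\le\min\{\epsilon,r/4\}$. Given $\lambda$, take $H_0\le\lambda$ so small that $H_0^{1-\tau}\le\lambda$ for every value $\tau<1$ which occurs as a coordinate of a support point of some $K_i$. All boxes $B_t(y)$ then lie in $B(x_f,r)$. The constants in the bias bounds below do not depend on $\lambda$.

By Lemma 8 and (4), on $B(x_f,r)$ we have
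$$\ell-Q=T_f(z)+\sum_{I\in\mathcal M}R_I(x_I),\qquad |R_I(x_I)|\le C(H+\|x_I-z_I\|)^s.$$
Therefore, on $B_t(y)$ and with $\tau=\min_{v\in I}t_v$,
$$|R_I|\le CH^s\quad\text{if }\tau=1,\qquad |R_I|\le C\lambda^sH^{s\tau}\quad\text{if }\tau<1. \tag{8}$$
Let $F_t(y)$ be the logarithm of the mean of $fe^{-Q}$ over $B_t(y)$. Lemma 9, with $U$ uniform on this box, gives
$$F_t(y)=T_f(z)+\sum_\Gamma\Phi_\Gamma(y,t),$$
where $\Phi_\Gamma$ depends only on $(y_v,t_v)$, $v\in V(\Gamma)$. Write $\bar u(y)$ for the mean of a function $u$ over $B(y,\lambda H)$. Consider the contribution of a cluster $\Gamma$ to
$$\sum_tK_i(t)\big[F_t(y^{(i)})-F_t(y^{(i-1)})\big].$$

- If $i\notin V(\Gamma)$, the contribution is zero, because the two points differ only in coordinate $i$.
- If $\Gamma=\{I\}$ and $i\in I$, the marginal of $K_i$ on $I$ is $\delta_{(1,\dots,1)}$. The contribution is $\bar R_I(y^{(i)})-\bar R_I(y^{(i-1)})+O(H^{2s})$.
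- If $i\in V(\Gamma)$ and $|\Gamma|\ge2$, sum first over the coordinates of $t$ outside $V(\Gamma)$. Only points with $w_\Gamma\ge1$ remain. At these points, (8) gives $|\Phi_\Gamma|\le C\lambda^sH^s$ if some coordinate is less than 1, and $|\Phi_\Gamma|\le CH^{2s}$ otherwise.

Note that $H^{2s}\le\lambda^sH^s$, and that $\bar R_I(y^{(i)})=\bar R_I(y^{(i-1)})$ for $i\notin I$. The sum over $i$ therefore telescopes to
$$\overline{(\ell-Q)}(y)-\overline{(\ell-Q)}(z)+O(\lambda^sH^s).$$

The summands in $\hat F_t(y)$ lie in $[0,C]$ and have mean at least $c\lambda^dH^{|t|}\ge c\lambda^dH^D$. Only boundedly many boxes are used. By Bernstein's inequality, $|\hat F_t(y)-F_t(y)|\le\lambda^sH^s$ for all of them, with the probability stated in item 1. On this event, with $a=-\overline{(\ell-Q)}(z)$,
$$\hat\ell(y)-a=\bar\ell(y)+Q(y)-\bar Q(y)+O(\lambda^sH^s).$$
The term $Q-\bar Q$ is $O(\lambda^2H^2)$ in case (S) and zero in case (P). So Assumption 1.1 gives (5) when $\lambda$ is small relative to $\epsilon$. Also,
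$$\bar\ell+Q-\bar Q=T_f+\overline{(\ell-T_f)}+\big[\overline{(T_f-Q)}-(T_f-Q)\big],$$
and the bracket is $O(\lambda H^s)$ by (7). So Assumption 1.2 gives (6) for small $\lambda$. This fixes $\lambda$, and then $H_0$.

For item 2, let $\rho\le\eta=\epsilon H_0$. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$, each $e^{\hat\ell(y)}$ is within $\rho$ of the mean of $f$ over $B(y,\rho)$. Assumption 1 then gives (5) and (6) with $C\rho$ in place of their last terms, for small $\rho$. Here we use that $T_f$ is Lipschitz on $B(x_f,r)$, that $f$ is bounded below there, and that the right side of Assumption 1.1 is at least $-L-1$. Choose $\rho$ with $C\rho\le\eta^s$. □

### 4.2 Proof of Theorem 4

For a good state, a maximizer $\tilde x$ of $Q$ over $B(z,H)$ satisfies
$$\|\tilde x-x_f\|\le C_1H^\gamma. \tag{9}$$
Indeed, $\sigma=\|\tilde x-x_f\|$ is at most $2H$, which settles case (P). In case (S), (7) and Assumption 1 give
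$$0\le Q(\tilde x)-Q(x_f)\le-c_*\sigma^2+L\sigma^s+CH^{s-1}\sigma\le-c_*\sigma^2+C'H^{s-1}\sigma.$$
This proves (9) and determines $C_1$.

At each scale the good states form a nonrandom set with at most $(2/\epsilon+1)^d(2A+1)^{|\mathcal A|}$ elements. We may therefore apply Lemma 11 to all of them at once. Let $\Omega_j$ be the event that the first $j$ states are good. By Lemmas 10 and 11, for some $c\le1$,
$$P_f(\Omega_j^c)\le C\sum_{l=0}^{j-1}\exp(-cnH_l^{2s+D}). \tag{10}$$

On $\Omega_j$, (9) and induction give $\hat x_j=\tilde x_j$. For $j\le J$ we always have
$$\|\hat x_J-\hat x_j\|\le2C_1\sum_{l\ge j}H_l^\gamma\le4C_1H_j^\gamma .$$
Hence $\|\hat x-x_f\|\le5C_1H_j^\gamma$ on $\Omega_j$. The last display with $j=1$ also shows that $\|\hat x-x_f\|$ is always bounded.

Put $h=(u/(cn))^{1/(2s+D)}$. If $h>H_1$, the assertion follows from this boundedness. Otherwise choose $j\le J$ with $h\le H_j<2h$. Since $D\ge1$, the right side of (10) is at most $C\sum_{m\ge1}e^{-2^mu}\le C'e^{-u}$. □

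### 4.3 A general lower bound

Fix $i\in V$ and an integer $N\ge1$, and let $\Lambda_N=\{0,1/N,\dots,1\}$. Consider pairs $(\Gamma,\tau)$, where $\Gamma$ is a cluster with $i\in V(\Gamma)$ and $\tau\in\Lambda_N^{V(\Gamma)}$. Such a pair is *light* if
$$w_\Gamma(\tau)+|\Gamma|/N\le1.$$
A *certificate for $D$* is a family of real numbers $b_{\Gamma,\tau}$, indexed by the light pairs, such that
$$\sum_{(\Gamma,\tau)}b_{\Gamma,\tau}\mathbf 1\{t_{V(\Gamma)}=\tau\}=1\qquad\text{for all }t\in\Lambda_N^V\text{ with }|t|<D. \tag{11}$$

Let $f_0(x)\propto\exp(-\sum_v|x_v|^\beta)$. This density belongs to $\mathcal F_s(\mathcal M)$ and has mode 0.

**Lemma 12** *Suppose that there is a certificate for $D>0$. Then there are $\epsilon_1,C>0$ with the following property. For every small $h>0$ there is a density $f_1$ with $\chi^2(f_1,f_0)\le Ch^{2s+D}$ such that, for $\nu=\epsilon_1h^\gamma$, every $n$ and every estimator $\hat x$,*
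$$\mathcal R_n(\hat x,\mathcal F_s(\mathcal M))^p\ge E_{f_1}\|\hat x-\nu e_i\|^p .$$

The density $f_1$ need not factorize over $\mathcal M$.

*Proof.* **Moving the mode.** Let $\omega:\mathbf R\to[0,1]$ be 2-Lipschitz, equal to 1 on $[-1/2,1/2]$, and equal to 0 outside $[-1,1]$. For $\epsilon_1\le1/4$ put
$$\pi(u)=|u-\nu\,\omega(u/h)|^\beta,\qquad \varphi(u)=|u|^\beta-\pi(u).$$
The map $u\mapsto u-\nu\omega(u/h)$ vanishes at $\nu$ and has slope in $[1/2,3/2]$. The function $\varphi$ vanishes outside $[-h,h]$. Consequently,
$$2^{-\beta}|u-\nu|^\beta\le\pi(u)\le2^\beta|u-\nu|^\beta,\qquad|\varphi|\le C\epsilon_1^{\min\{\beta,1\}}h^s. \tag{12}$$
In case (S), $\pi(u)=(u-\nu)^2$ for $|u|\le h/2$. For other $u$ we have $|u-\nu|\ge h/4\ge\nu$, and so
$$|\pi(u)-(u-\nu)^2|\le3\nu|u-\nu|\le3\cdot4^{s-1}\epsilon_1|u-\nu|^s. \tag{13}$$
Thus multiplying $f_0$ by $e^{\varphi(x_i)}$ moves the mode to $\nu e_i$ and respects Assumption 1.

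**Cancelling factors.** Let $t_v(x)$ be the largest $\tau\in\Lambda_N$ with $|x_v|\le h^\tau$, or 0 if there is none. For a light pair $(\Gamma,\tau)$ and $I\in\Gamma$, put $\sigma_I=\min_{v\in I}\tau_v+1/N$. Then $\sum_{I\in\Gamma}\sigma_I\le1$. For a small constant $\kappa>0$ define
$$a_I(x_I)=\kappa h^{s\sigma_I}\,\mathbf 1\{t_v(x)=\tau_v\text{ for all }v\in I\},\qquad I\in\Gamma.$$
Choose one member of $\Gamma$ which contains $i$, and multiply its function $a_I$ by
$$\frac{\exp(-b_{\Gamma,\tau}\varphi(x_i))-1}{\prod_{I'\in\Gamma}\kappa h^{s\sigma_{I'}}}.$$
The denominator is at least $\kappa^{|\Gamma|}h^s$. By (12), the multiplier is at most 1 in absolute value when $\epsilon_1$ is small, given $\kappa$. We now have
$$1+\prod_{I\in\Gamma}a_I(x_I)=\exp\big(-b_{\Gamma,\tau}\,\varphi(x_i)\,\mathbf 1\{t_{V(\Gamma)}(x)=\tau\}\big). \tag{14}$$
If $a_I(x_I)\ne0$, then some $v\in I$ has $|x_v|>h^{\sigma_I}\ge h\ge4\nu$. Hence
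$$|a_I(x_I)|\le\kappa\min\{2\|x-\nu e_i\|,1\}^s. \tag{15}$$

**Hidden signs.** For each $v\in V(\Gamma)$ draw signs $\xi_{v,I}=\pm1$, indexed by the $I\in\Gamma$ which contain $v$, uniformly subject to their product being 1. Do this independently for different $v$. For a fixed $v$, the product over any nonempty proper subfamily of these signs has mean zero.

Let $\Gamma'$ be a nonempty proper subfamily of $\Gamma$. Since $\Gamma$ is a cluster, some $v$ lies both in a member of $\Gamma'$ and in a member of $\Gamma\setminus\Gamma'$. So the term indexed by $\Gamma'$ has mean zero when the following product is expanded, and
$$E_\xi\prod_{I\in\Gamma}\Big(1+a_I(x_I)\prod_{v\in I}\xi_{v,I}\Big)=1+\prod_{I\in\Gamma}a_I(x_I). \tag{16}$$

Divide the line into intervals of length $\zeta$. For each light pair, each $v$ and each interval, take an independent copy of the signs at $v$. This makes $\xi_{v,I}$ a random step function of $x_v$. Define
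$$u_\xi(x)=f_0(x)e^{\varphi(x_i)}\prod_{(\Gamma,\tau)}\prod_{I\in\Gamma}\Big(1+a_I(x_I)\prod_{v\in I}\xi_{v,I}(x_v)\Big),\qquad f_\xi=\frac{u_\xi}{\int u_\xi}.$$
Here $a_I$ and $\xi_{v,I}$ depend on the pair.

Each $f_\xi$ factorizes over $\mathcal M$. The number of factors does not depend on $h$ or $\zeta$. By (15), for small $\kappa$, the logarithm of the double product is at most
$$2^{-\beta-1}\min\{\|x-\nu e_i\|,1\}^s$$
in absolute value. For small $\epsilon_1$ we also get $|\log(u_\xi/f_0)|\le1$. Together with (12) and (13), this shows that every $f_\xi$ belongs to $\mathcal F_s(\mathcal M)$ and has mode $\nu e_i$.

**Passage to the limit.** By (14) and (16),
$$u_1(x):=E_\xi u_\xi(x)=f_0(x)\exp\Big\{\varphi(x_i)\Big(1-\sum_{(\Gamma,\tau)}b_{\Gamma,\tau}\mathbf 1\{t_{V(\Gamma)}(x)=\tau\}\Big)\Big\}.$$
Let $f_1=u_1/\int u_1$. By (11), $u_1/f_0-1$ vanishes outside $\{|t(x)|\ge D\}$. This set has $f_0$-probability at most $Ch^D$, and on it $|u_1/f_0-1|\le Ch^s$. This gives the bound for $\chi^2(f_1,f_0)$.

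Keep $n$ and $h$ fixed and let $\zeta\to0$. The values of $u_\xi$ at several points are independent if, in each coordinate, these points lie in distinct intervals. Hence $\operatorname{Var}(\int u_\xi)\le C\zeta$, and $\int u_\xi\to\int u_1$ in probability. Since $|\log(u_\xi/f_0)|\le1$, it follows that
$$E_\xi\prod_{l=1}^nf_\xi(x^l)\longrightarrow\prod_{l=1}^nf_1(x^l)$$
for almost all $(x^1,\dots,x^n)$. Fatou's lemma now gives
$$E_{f_1}\|\hat x-\nu e_i\|^p\le\liminf_{\zeta\to0}E_\xi E_{f_\xi}\|\hat x-\nu e_i\|^p\le\mathcal R_n(\hat x,\mathcal F_s(\mathcal M))^p.\qquad\square$$

**Final step.** Let $\mathcal E=\{\|\hat x\|\ge\nu/2\}$. The Cauchy–Schwarz inequality gives
$$P_{f_1}(\mathcal E)^2\le\exp(Cnh^{2s+D})\,P_{f_0}(\mathcal E). \tag{17}$$
Take $h=n^{-1/(2s+D)}$. Then either $P_{f_0}(\mathcal E)\ge e^{-C}/4$ or $P_{f_1}(\mathcal E^c)\ge1/2$. On $\mathcal E^c$ we have $\|\hat x-\nu e_i\|\ge\nu/2$. Thus a certificate for $D$ implies, for large $n$,
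$$\mathcal R_n^*(\mathcal F_s(\mathcal M))\ge c\,n^{-\gamma/(2s+D)}. \tag{18}$$

**Remark 2.** Lemma 12 remains true if the class is restricted to continuous densities. Each function $a_I\prod_v\xi_{v,I}$ jumps only on a locally finite family of hyperplanes. Multiply it by continuous functions of $x_I$, with values in $[0,1]$, which vanish on these hyperplanes and tend to 1 elsewhere. The bound (15) is preserved, and Fatou's lemma applies once more.

### 4.4 Proofs of Theorems 1–3

We use the following construction of signed measures. Let $\Lambda\subset[0,1]$ be finite, with least element $\tau_0$. Put $\mu_{\tau_0}=\delta_{\tau_0}$. For other $\tau\in\Lambda$ put $\mu_\tau=\delta_\tau-\delta_{\tau^-}$, where $\tau^-$ is the predecessor of $\tau$ in $\Lambda$. For a set $\mathcal T\subset\Lambda^V$ which contains $(\tau_0,\dots,\tau_0)$, let
$$K_{\mathcal T}=\sum_{t\in\mathcal T}\bigotimes_v\mu_{t_v}. \tag{19}$$
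Each $\mu_\tau$ with $\tau\ne\tau_0$ has mass zero. So $K_{\mathcal T}$ has mass 1, and its marginal on $S$ is $K_{\mathcal T_S}$. Here $\mathcal T_S$ consists of the $t_S$ which belong to $\mathcal T$ when completed by $\tau_0$.

**Proof of Theorem 1.** Take $\Lambda=\{\theta_1,\dots,\theta_d\}$ and
$$\mathcal T=\big\{t\in\Lambda^V:\ |\{v:t_v>\theta_j\}|<j\ \text{ for }j=1,\dots,d\big\}.$$
The $j$th largest coordinate of a point of $\mathcal T$ is at most $\theta_j$. Hence $K_{\mathcal T}$ has cost at most $d_k$.

Let $|S|=m$. The set $\mathcal T_S$ is described by the same conditions, of which only those with $j\le m$ matter. These conditions do not distinguish between values $t_v\le\theta_m$, and $\sum_{\tau\le\theta_m}\mu_\tau=\delta_{\theta_m}$. Therefore $K_{\mathcal T_S}$ is supported by $[\theta_m,1]^S$.

The members of a cluster $\Gamma\subset\mathcal M_k$ can be ordered so that each one after the first meets the union of the earlier ones. So if $V(\Gamma)=S$, then $m\le1+(k-1)|\Gamma|$, and $|\Gamma|\ge1/\theta_m$. Thus $w_\Gamma\ge1$ on $[\theta_m,1]^S$. This shows that $K_{\mathcal T}$ is a scheme for every coordinate. Integrating the bound of Theorem 4 gives the upper bound.

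For the lower bound take $i=1$ and $N=d!$, so that each $\theta_m$ belongs to $\Lambda_N$. If $|t|<d_k$, there is a first $m$ with $t_m<\theta_m$. That is,
$$\sum_{m=1}^d\mathbf 1\{t_m<\theta_m\}\prod_{l<m}\mathbf 1\{t_l\ge\theta_l\}=1. \tag{20}$$
Let $\Gamma_1=\{\{1\}\}$. For $m\ge2$, split $\{1,\dots,m-1\}$ into $1/\theta_m$ nonempty blocks of size at most $k-1$, and add $m$ to each block. This gives a cluster $\Gamma_m$ with union $\{1,\dots,m\}$. If $\tau_m<\theta_m$, then
$$w_{\Gamma_m}(\tau)+|\Gamma_m|/N\le(\tau_m+1/N)/\theta_m\le1,$$
so $(\Gamma_m,\tau)$ is light. Hence (20) is a certificate for $d_k$, and (18) applies. □

**Proof of Theorem 2.** Let $M=\lceil\log n\rceil$ and $s_l=2+l(s^*-2)/M$ for $0\le l\le M$. Truncating $T_f$ shows that each $f\in\mathcal F_s(\mathcal M_k)$ belongs to $\mathcal F_{s_l}(\mathcal M_k)$ for all $s_l\le s$, provided that $L$ is replaced by a fixed larger constant. Let $\hat x^{(l)}$ be the estimator of Theorem 4 for $s_l$, this larger constant, and $D=d_k$. With $C$ from that theorem, put
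$$\eta_l=C\big((p+1)\log n/n\big)^{(s_l-1)/(2s_l+d_k)}.$$
For large $n$ these thresholds decrease in $l$. Let $x_n^*=\hat x^{(\hat l)}$, where
$$\hat l=\max\{l:\|\hat x^{(l)}-\hat x^{(l')}\|\le2\eta_{l'}\text{ for all }l'\le l\}.$$

Let $f\in\mathcal F_s(\mathcal M_k)$, and let $s_l$ be the largest grid point not exceeding $s$. Outside an event of probability $O(Mn^{-p-1})$, we have $\|\hat x^{(l')}-x_f\|\le\eta_{l'}$ for all $l'\le l$. Then $\hat l\ge l$ and $\|x_n^*-x_f\|\le3\eta_l$. The exceptional event adds $O(1/n)$ to the risk, because the error is bounded.

If $s<s^*$, then $\eta_l\le C'\psi_s$, since $s-s_l=O(1/\log n)$. If $s=s^*$, then $x_n^*=\hat x^{(M)}$ outside the exceptional event, and this estimator has risk $O(\psi_{s^*})$. This proves item 1.

Item 2 is a constrained risk argument, as in Lepski (1990) and Brown and Low (1996). Apply Lemma 12 with $D=d_k$ and $h=(c_1\log n/n)^{1/(2s+d_k)}$. Then $\nu$ is a constant multiple of $\psi_s$. Since $f_0\in\mathcal F_{s'}(\mathcal M_k)$, Markov's inequality gives $P_{f_0}(\mathcal E)=O(n^{-c})$, with $c>0$ not depending on $c_1$. For small $c_1$, (17) gives $P_{f_1}(\mathcal E)\to0$. By Lemma 12, the risk over $\mathcal F_s(\mathcal M_k)$ is at least $(1-o(1))\nu/2$. □

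**Proof of Theorem 3.** Theorem 4 applies for every $D>d(\mathcal M)$. By (18), it remains to find a certificate for every $0<D<d(\mathcal M)$. Choose $i$ attaining the maximum in Definition 1, and choose $N$ with $D+d/N<d(\mathcal M)$.

Suppose that there is no certificate. Then, on the finite set $\{t\in\Lambda_N^V:|t|<D\}$, the constant 1 is outside the linear span of the indicators in (11). Hence there is a signed measure $K$ on this set which has mass 1 and annihilates all these indicators. In other words, for each cluster $\Gamma$ with $i\in V(\Gamma)$, every support point $\tau$ of the marginal of $K$ on $V(\Gamma)$ satisfies
$$\sum_{I\in\Gamma}\Big(\min_{v\in I}\tau_v+\frac1N\Big)>1.$$
Let $K'$ be the image of $K$ under the coordinatewise map $t_v\mapsto\min\{t_v+1/N,1\}$. This map commutes with taking marginals, and it sends each such $\tau$ to a point of weight at least 1. So $K'$ is a scheme for $i$ with cost less than $d(\mathcal M)$, a contradiction. □

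### 4.5 Proofs of the propositions

**Proof of Proposition 5.** If $\{i,a\}$ is an edge, a scheme for $i$ has marginal $\delta_{(1,1)}$ on it. So its cost is at least 2. A scheme for $\mathcal M_2$ is also a scheme for $\mathcal M_G$. Another scheme for $i$ is $\delta_t$, where $t$ equals 1 at $i$ and its neighbors and 0 elsewhere. This proves item 1.

Let $G$ be a forest, and let $W$ be the set of neighbors of $i$. Set $t_i=1$, and set $t_v=0$ outside $W\cup\{i\}$. On $W$ use (19) with
$$\mathcal T=\{t\in\Lambda_N^W:|t|\le1+d/N\}.$$
For nonempty $S\subset W$ and $|\tau|<1$, the mass of $K_{\mathcal T_S}$ at $\tau$ is $\sum_{S'\subset S}(-1)^{|S'|}=0$. Now let $\Gamma\ne\{\{i\}\}$ be a cluster with $i\in V(\Gamma)$. Then $S=V(\Gamma)\cap W$ is nonempty. Since $G$ has no cycles, $\Gamma$ contains all edges from $i$ to $S$. So its weight is at least $|\tau_S|\ge1$ on the support of the marginal. We have a scheme of cost at most $2+d/N$ for every $N$, which proves item 2.

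Suppose that $G$ contains a cycle of length $m$, with an edge $\{i,a\}$. The marginal on the cycle of any scheme for $i$ has a support point $\tau$ with $\tau_i=\tau_a=1$. Let $\Sigma$ be the sum of its other $m-2$ coordinates. The path obtained by deleting the edge $\{i,a\}$ has weight at least 1. Fix an interior vertex of this path with the smallest coordinate, and bound the weight of each edge by the coordinate of its endpoint nearer to that vertex. This gives $1\le\Sigma+\Sigma/(m-2)$. So the cost is at least $2+\Sigma\ge3-1/(m-1)$.

Finally, let $G$ be this cycle and put $\theta=1/(m-1)$. Set $t_i=1$, and set $t_v=\theta$ at the other vertices not adjacent to $i$. On the two neighbors of $i$ use
$$\sum_{j=1}^{m-1}\delta_{(j\theta,(m-j)\theta)}-\sum_{j=1}^{m-2}\delta_{(j\theta,(m-1-j)\theta)}.$$
Both marginals of this measure equal $\delta_1$. Consider a cluster $\Gamma\neq\{\{i\}\}$ with $i\in V(\Gamma)$. If $V(\Gamma)$ contains only one neighbor of $i$, the edge to that neighbor has weight 1. If it contains both, there are two possibilities. Either $\Gamma$ contains both edges at $i$, whose weights add up to at least 1, or it contains $m-1$ edges, each of weight at least $\theta$. So we have a scheme. Its cost is $1+m\theta+(m-3)\theta=3-1/(m-1)$. □

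**Proof of Proposition 6.** Split the sample into a bounded number of parts of nearly equal size. Each step below uses a new part and fails with probability $O(n^{-p})$.

Theorem 4 gives a cube $U$ of radius $r/2$ with $x_f\in U\subset B(x_f,r)$. Let $\mathcal G$ be the set of functions on $U$ which are sums of functions of $k$ variables and have Hölder norm at most $L$. Then $\ell\in\mathcal G$. Fitting the logarithm of a histogram gives $Q\in\mathcal G$ with $\|Q-\ell\|_\infty\le n^{-c}$.

Divide $U$ into equal cubes with side of order $h=(\log n/n)^{1/(2s+k)}$. A polynomial of degree less than $s$ is determined by its means over the cubes of a block with $\lceil s\rceil$ cubes along each side. So if $u\in\mathcal G-\mathcal G$ has all cube means bounded by $\sigma$ in absolute value, Taylor's formula on each block gives
$$\|u\|_\infty+h\|\nabla u\|_\infty\le C(\sigma+h^s). \tag{21}$$

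Suppose that $\|Q-\ell\|_\infty\le\sigma$. For each cube $B$ and each $S$ with $|S|\le k$, estimate the mean of $fe^{-Q}$ over the slab $B_S\times U_{V\setminus S}$ by its empirical counterpart. By Bernstein's inequality, the logarithm of this estimate is within $C(\sigma^2+h^s)$ of the slab mean of $\ell-Q$. For a sum of functions of $k$ variables, inclusion and exclusion expresses the mean over $B$ as a fixed linear combination of these slab means. We thus estimate all cube means of $\ell$ with error $C(\sigma^2+h^s)$. Fit a new $Q\in\mathcal G$ to them. By (21), its error is $O(\sigma^2+h^s)$.

After a bounded number of repetitions, (21) gives $\|\nabla(Q-\ell)\|_\infty\le Ch^{s-1}$. As in the proof of (9), a maximizer of $Q$ over $U$ is within $Ch^{s-1}$ of $x_f$. □

**Proof of Proposition 7.** With $\varphi$ and $\nu$ from Section 4.3, consider the densities proportional to
$$f_0(x)e^{\varphi(x_1)}\qquad\text{and}\qquad f_0(x)\exp\big(\varphi(x_1)\mathbf 1\{\|x\|>h^{s/s'}\}\big).$$
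The first belongs to $\mathcal F_s(\mathcal M_1)$ and has mode $\nu e_1$. The exponent in the second is at most $C\epsilon_1\min\{\|x\|,1\}^{s'}$ in absolute value. So for small $\epsilon_1$ the second belongs to $\mathcal F_{s'}(\mathcal M_d)$ and has mode 0.

Put $D=1+(d-1)s/s'$. The ratio of the two displayed functions is $1+O(h^s)$, and it equals 1 outside a set of probability $O(h^D)$. Hence the $\chi^2$ distance of the densities is $O(h^{2s+D})$, and the argument which led to (18) gives the bound.

The two minimax exponents follow from Theorem 3, because $d(\mathcal M_1)=1$ and $d(\mathcal M_d)=d$. The exponent in the proposition equals
$$\frac{1-1/s}{2+1/s+(d-1)/s'},$$
which is less than both $(1-1/s)/(2+1/s)$ and $(1-1/s')/(2+d/s')$. □
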